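\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\cE{\mathcal{E}}
\newcommand\KL{{\sf KL}}
\newcommand\Dir{{\sf Dir}}
\newcommand\pBIC{{\sf pBIC}}
\newcommand\pen{{\sf pen}}
\newcommand\tr{\operatorname{tr}}
\let\hat\widehat
\let\tilde\widetilde

\title{On the use of the pseudo-BIC with variational inference:\\ Exact limit, a sample size threshold, and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of groups in a mixed membership model is often chosen by a pseudo-BIC, in which the mean field evidence lower bound replaces the log-likelihood. We determine what this criterion estimates when $n$ individuals answer $J$ binary items. For fixed $J$ we find its almost sure limit under every distribution. If the model is correct with $K_0\ge2$ groups, the limit is $2^{J-1}$ for almost every parameter. For increasing $J$ we find a threshold at $n\asymp J^{(K_0+1)/2}\log J$. Below it, exactly $K_0$ of the selected groups have non-vanishing weight. Above it, the criterion selects at least of order $J^{(K_0-1)/2}$ groups and the fitted model has no mixed membership left. This happens for every $K_0\ge3$, and for $K_0=2$ under an explicit condition. The reason is that the mean field approximation loses more than vector quantization does. One extra penalty term restores consistency on both sides of the threshold.
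\end{abstract}

\section{Introduction}

Mixed membership models let each individual belong partially to several groups. Their likelihood is hard to compute, so they are commonly fitted by maximizing a mean field evidence lower bound (ELBO) \citep{bnj,efj}. The number of groups $K$ can then be chosen by inserting the maximized ELBO into the BIC \citep{efj}.

\citet{cwe} stress that a variational estimator has a population target of its own, which need not be the true parameter; see also \citet{wm}. They justify bootstrap intervals for this target in fixed and increasing dimension. Their analysis of disability data starts by choosing $K$ with the pseudo-BIC, and the intervals and the two-sample test all depend on that choice. We ask the corresponding question about this first step: \emph{what is the target of the pseudo-BIC?}

Existing theory for selection by the ELBO is encouraging. \citet{ca} give oracle inequalities for mixtures. \citet{zy} show that the ELBO and the BIC agree asymptotically in regular models, and \citet{wy} prove consistency for the order of a finite mixture. In these settings the latent variable of each individual has an unrestricted variational distribution. In a mixed membership model the variational family also factorizes \emph{within} an individual, so an error is incurred $n$ times.

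\citet{white} caution that a BIC built on such a bound is hard to interpret. For latent Dirichlet allocation, \citet{gjm} find an instability of mean field inference at weak signal. \citet{zms} bound the error by a multiple of $K\log(J/K+2)$ per document of length $J$, and show that this is attained when all topics coincide. These results do not say which $K$ is selected. For that one needs a lower bound on the error that holds over all parameters and all $K$, with an explicit constant.

We prove such a bound and use it to locate the sample size at which the criterion breaks down. We also compute the exact limit for a fixed number of items. To our knowledge neither was known. The breakdown occurs under a correct model, unlike the divergence in \citet{ccb}, and involves no prior on $K$, unlike that in \citet{mh}.

\paragraph{Outline.} Section~\ref{sec:VI} recalls the model and its ELBO. Section~\ref{sec:sel} defines the criterion and describes the two kinds of fit that compete under it. Section~\ref{sec:theory} states the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} discusses consequences and limitations. All proofs are in the appendix.

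\section{Variational Inference for Mixed Membership}\label{sec:VI}

Let $X_1,\dots,X_n\in\{0,1\}^J$, $J\ge2$, be IID from $P_0$, with mass function $p_0$ and expectation $\E_0$. The model with $K$ groups has parameter
\[
\theta=(\alpha,\Pi)\in\Theta_K=(0,\infty)^K\times[0,1]^{J\times K}.
\]
An individual draws $\lambda\sim\Dir(\alpha)$, then labels $g_1,\dots,g_J$ IID from $\lambda$, and then answers item $j$ with a Bernoulli$(\pi_{jg_j})$ variable. We write $P_\theta$ and $p_\theta$ for the resulting law, $\pi_k$ for the $k$-th column (profile) of $\Pi$, and $|\alpha|=\sum_k\alpha_k$. For a response $x$, put $f_{jk}=\pi_{jk}^{x_j}(1-\pi_{jk})^{1-x_j}$.

Under the mean field family, $\lambda\sim\Dir(\phi)$ and $g_j\sim{\sf Categorical}(\delta_j)$ are independent. Let $m_k=\sum_j\delta_{jk}$. The best $\phi$ is $\alpha+m$, so the profiled ELBO is
\begin{equation}\label{eq:elbo}
\cE(\theta|x)=\max_\delta\Big\{\log\frac{B(\alpha+m)}{B(\alpha)}+\sum_{j,k}\delta_{jk}\log\frac{f_{jk}}{\delta_{jk}}\Big\},
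\end{equation}
where $B$ is the multivariate beta function. When $p_\theta(x)>0$ we fix one maximizer and call the corresponding law $q_x$. With $\psi$ the digamma function, it satisfies
\begin{equation}\label{eq:fix}
\delta_{jk}=\frac{u_kf_{jk}}{z_j},\qquad u_k=e^{\psi(\phi_k)},\qquad z_j=\sum_ku_kf_{jk}.
\end{equation}
The \emph{gap} is $G_\theta(x)=\log p_\theta(x)-\cE(\theta|x)=\KL(q_x\,\|\,p_\theta(\lambda,g|x))\ge0$.

\section{Selecting the number of groups}\label{sec:sel}

The pseudo-BIC of \citet{cwe} is
\[
\pBIC(K)=K(J+1)\log n-2\sup_{\theta\in\Theta_K}\sum_{i=1}^n\cE(\theta|X_i).
\]
Let $\hat K$ be its smallest minimizer over all $K\ge1$. The supremum need not be attained, so let $\hat\theta=(\hat\alpha,\hat\Pi)\in\Theta_{\hat K}$ come within $1$ of it. Groups are ordered by decreasing $\alpha_k$.

We measure the loss of a fit by $Y_\theta(x)=\log p_0(x)-\cE(\theta|x)$. It satisfies
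\begin{equation}\label{eq:Y}
\E_0Y_\theta=\KL(P_0\|P_\theta)+\E_0G_\theta,\qquad \E_0e^{-Y_\theta}\le1.
\end{equation}
The true parameter makes the divergence in \eqref{eq:Y} vanish, but not the gap. Its competitor is a \emph{hard clustering}. Let $w$ be a positive probability vector, and assign all items to group $k$ in \eqref{eq:elbo}. This gives
\begin{equation}\label{eq:hard}
\liminf_{a\downarrow0}\cE\big((aw,\Pi)\,|\,x\big)\ge\max_k\Big\{\log w_k+\sum_j\log f_{jk}\Big\}.
\end{equation}
The right side is the classification likelihood of a latent class model \citep{bw,bcg}. Such a fit needs many groups to cover a continuum of memberships, and whether it can afford them depends on $n$.

\section{Asymptotic Behavior of the Pseudo-BIC}\label{sec:theory}

\subsection{Fixed Dimension}

Call $P$ a \emph{P\'olya law} if, after reversing the coding of some items, it is a beta mixture of IID Bernoulli sequences. For such a law set $\kappa(P)=2$. For any other $P$, let $\kappa(P)$ be the least number of product measures \emph{with pairwise disjoint supports} of which $P$ is a mixture. Conditioning on $J-1$ items shows that $\kappa(P)\le2^{J-1}$.

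\begin{thm}\label{thm:fixed}
Fix $J\ge2$. For every $P_0$ on $\{0,1\}^J$, almost surely $\hat K=\kappa(P_0)$ for all large $n$. If $P_0=P_{(\alpha^0,\Pi^0)}$ has $K_0\ge2$ groups, then for every $\alpha^0$ and Lebesgue almost every $\Pi^0$,
\[
\kappa(P_0)=2^{J-1}.
\]
\end{thm}

Thus the target is a combinatorial quantity. Under the model it typically takes its largest possible value, whatever $K_0\ge 2$ is.

\begin{remark}[Heavier penalties]
The proof is unchanged if $\log n$ is replaced by any $c_n$ with $c_n/\log\log n\to\infty$ and $c_n/n\to0$.
\end{remark}

\subsection{Increasing Dimension}

Theorem~\ref{thm:fixed} leaves open the possibility that nothing goes wrong until $n$ is exponential in $J$. We now let $J\to\infty$ and show that a polynomial sample size suffices. Put $r=K_0-1$, and let $D$ be the $J\times r$ matrix with columns $\pi^0_k-\pi^0_{K_0}$.

\medskip\noindent{\bf Assumptions.} There are constants $\gamma,\tau>0$ such that, for all large $J$:
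\begin{itemize}
\item[(A0)] $P_0=P_{\theta_0}$ with $\theta_0=(\alpha^0,\Pi^0)$, where $K_0\ge2$ and $\alpha^0$ are fixed, and $n\ge J^{1+\gamma}$.
\item[(A1)] $\tau\le\pi^0_{jk}\le1-\tau$ for all $j,k$.
\item[(A2)] The smallest eigenvalue of $D^TD$ is at least $\tau J$.
\item[(A3)] Either $K_0\ge3$, or $K_0=2$ and there is $d_*>0$ with
\[
\liminf\frac{\#\{j:|D_j|\ge d_*\}}{J}>0,\qquad \rho:=\limsup\frac1{Jd_*}\sum_j|D_j|<\frac6{\pi e}\approx0.70 .
\]
\end{itemize}
We set $\rho=1$ when $K_0\ge3$ or when (A3) is not assumed. Hence (A3) always gives $r/\rho>\pi e/6$.

(A1) and (A2) make the estimation of one individual's membership a regular problem. They concern only the truth, and the fitted parameters are unrestricted. (A3) is a restriction only for two groups. It then asks that the average contrast between the two profiles be below about $70\%$ of the contrast on the best items.

\begin{thm}\label{thm:main}
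Assume (A0--2) and let $n_*=J^{(K_0+1)/2}\log J$. There are constants $0<c<C<\infty$ such that $P(\hat K\le Cn/(J\log n))\to1$ and the following hold.
\begin{itemize}
\item[(a)] If $n\le c\,n_*$, then
\[
P\big(\hat K\ge K_0,\ c\le\hat\alpha_{K_0}\le\hat\alpha_1\le C\big)\to1,\qquad \sum_{k>K_0}\hat\alpha_k\overset P\to0 .
\]
\item[(b)] If (A3) holds and $n\ge C\,n_*$, then
\[
P\big(\hat K\ge cJ^{(K_0-1)/2}\big)\to1,\qquad |\hat\alpha|\overset P\to0 .
\]
\end{itemize}
\end{thm}

In (a), exactly $K_0$ groups carry a non-vanishing share of the population. In (b), the fitted Dirichlet law concentrates on the vertices of the simplex, so the fit reports that individuals do not mix. When $n$ is a large constant multiple of $n_*$, the two bounds on $\hat K$ match and $\hat K\asymp J^{(K_0-1)/2}$.

Theorem~\ref{thm:main} rests on a classification of all fits with bounded loss. For $0<s<1$ define
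\[
R_s(\theta)=-\frac1s\log\E_0e^{-sY_\theta},\qquad\text{so that}\quad 0\le R_s(\theta)\le\E_0Y_\theta .
\]

\begin{thm}\label{thm:structure}
Assume (A0--2).
\begin{itemize}
\item[(i)] We have $\E_0Y_{\theta_0}=O(1)$. For every $\epsilon>0$ there are parameters $\theta^*_J$ with $O(J^{r/2})$ groups such that
\[
\limsup\E_0Y_{\theta_J^*}\le\frac r2\log\frac{\pi e}6+\epsilon .
\]
For both sequences $\E_0Y^2=O(J)$.
\item[(ii)] For $s\in(0,1)$ and $\bar R<\infty$ there is $c>0$ with the following property. Let $\theta_J\in\Theta_{K_J}$ satisfy $R_s(\theta_J)\le\bar R$ for infinitely many $J$, with $K_J$ arbitrary. Then along a subsequence of these $J$, one of two alternatives holds:
\begin{itemize}
\item[(S)] $\alpha_1,\dots,\alpha_{K_0}$ have limits in $(0,\infty)$, $\sum_{k>K_0}\alpha_k\to0$, and $\liminf R_s(\theta_J)\ge\frac r2\log\frac r\rho$;
\item[(H)] $|\alpha|\to0$ and $K_J\ge cJ^{r/2}$.
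\end{itemize}
\end{itemize}
\end{thm}

Here is the idea. The gap of a soft fit (S) is about $-\frac12\sum_{i\le r}\log e_i$, where $e_i$ is the fraction of the complete-data information on $\lambda$ that is observed in direction $i$. A binary response has one degree of freedom, which forces $\sum_ie_i\le1$. The gap is therefore at least $\frac r2\log r$. A hard fit (H) pays only $\frac r2\log(\pi e/6)$, and $\pi e/6\approx1.42<2$. So the hard fit gains a constant per individual, and it wins once $n$ exceeds its penalty, which is of order $J^{r/2}\cdot J\log n$.

\begin{remark}[Sources of the ingredients]
The constant $\frac12\log(\pi e/6)$ is the loss of entropy-coded scalar quantization \citep{gp}, and $\theta^*_J$ is a two-part code in the sense of \citet{wf}. For a fixed regular model, the expression of the mean field gap as a ratio of information determinants appears in \citet{zy}. We pass from the sample to $R_s$ by the method of \citet{bc} and \citet{zhang}. The main new step is part (ii), where the number of groups is unbounded and the parameters may degenerate in any way.
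\end{remark}

\begin{remark}[A cap on $K$]
If the search is limited to $K\le K_{\max}$, where $K_0\le K_{\max}=o(J^{r/2})$, the same proof gives conclusion (a) for all $n\ge J^{1+\gamma}$. A search over small values of $K$ can therefore miss the global minimum entirely.
\end{remark}

The failure disappears if each individual is also charged for the dimension of its membership vector. The extra term below has the form of the joint-likelihood penalty that \citet{cl} use for factor models.

\begin{thm}\label{thm:fix}
Assume (A0--2), and let $\tilde K$ minimize $\pBIC(K)+nK\log J$ over all $K\ge1$. Then $P(\tilde K=K_0)\to1$.
\end{thm}

\section{Examples}\label{sec:ex}

\paragraph{Random profiles.} Let the $\pi^0_{jk}$ be IID uniform on $[0.05,0.95]$. Then (A1) and (A2) hold almost surely. For $K_0=2$ the mean contrast is $0.3$, and $d_*=0.6$ gives $\rho=1/2$, so (A3) holds too. For two, three and four true groups the thresholds are $J^{3/2}\log J$, $J^2\log J$ and $J^{5/2}\log J$. At large constant multiples of these sample sizes, $\hat K$ has order $J^{1/2}$, $J$ and $J^{3/2}$.

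\paragraph{The disability survey.} \citet{cwe} have $J=16$ and $n=5934$, and select $K=4$ from $2\le K\le9$. If a generic four-group model were true, the unrestricted criterion would converge to $2^{15}=32768$. For these dimensions $n_*\approx2800$. We have not evaluated the constants in Theorem~\ref{thm:main} or reanalyzed the data, so this only indicates a scale.

\section{Discussion}\label{sec:disc}

\paragraph{The bootstrap after selection.} The increasing-dimension theory of \citet{cwe} requires $d^2/n\to0$, where here $d=K(J+1)$. With two true groups satisfying (A3), that whole regime lies above $n_*$. With three groups the same is true up to a logarithm. Sample sizes that meet this growth condition for the correct model can thus be large enough for the pseudo-BIC to discard that model. Theorem~\ref{thm:fix} removes the conflict. It concerns only $K$, and makes no claim about the bias of the variational estimate of $\theta$.

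\paragraph{What is not proved.} The threshold is located up to constants. Theorem~\ref{thm:main}(a) allows extra groups of vanishing total weight, so it does not assert $\hat K=K_0$. We do not claim that the constant in (A3) is optimal. The results concern global maximizers of the ELBO, which coordinate ascent may not find. Finally, the bound $\sum_ie_i\le1$ is specific to binary items.

\appendix
\section{Proofs}

\subsection{Fixed dimension}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Write $\kappa=\kappa(P_0)$ and $\Delta_K=\inf_{\Theta_K}\E_0Y_\theta$.

\medskip\noindent{\bf Part 1: $\Delta_K=0$ implies $K\ge\kappa$.}
Take a sequence in $\Theta_K$ with $\E_0Y_\theta\to0$. Along a subsequence $\Pi$ converges, $\alpha/|\alpha|\to w$, $|\alpha|\to a\in[0,\infty]$, and $\delta(x)$ converges for each $x$ in the support of $P_0$. Call $k$ active if $w_k>0$. The model law of $(X,g)$ converges. In the limit the labels are all equal if $a=0$, IID if $a=\infty$, and Dirichlet-categorical otherwise. By \eqref{eq:Y} and Pinsker's inequality, the limit has $X\sim P_0$, and given $X=x$ the labels are independent with laws $\delta_j(x)$.

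If $a=\infty$ or only one group is active, $P_0$ is a product measure and $\kappa=1$. If $a=0$, the labels are both equal and independent given $X$, so they are determined by $X$. The active components then have disjoint supports, and $K\ge\kappa$.

Now let $0<a<\infty$, with at least two active groups. Put $N_k=\#\{j:g_j=k\}$. The posterior of $\lambda$ given $(x,g)$ is $\Dir(\alpha+N)$, so the chain rule gives
\[
G_\theta(x)\ge\E_{q_x}\KL\big(\Dir(\alpha+m)\|\Dir(\alpha+N)\big)
=\sum_k\big[\E_{q_x}\log\Gamma(\alpha_k+N_k)-\log\Gamma(\alpha_k+m_k)\big].
\]
Each term is nonnegative. By strict convexity of $\log\Gamma$, in the limit $N_k$ is degenerate given $X$ for every active $k$. Hence all $\delta_{jk}(x)$ lie in $\{0,1\}$, and $g$ is a function of $X$. Every sequence of active labels has positive probability, so on each item the active groups have pairwise disjoint supports. The items are binary, so there are exactly two active groups, with complementary $0$--$1$ profiles. Thus $P_0$ is a P\'olya law and $K\ge2=\kappa$.

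\medskip\noindent{\bf Part 2: the limit.}
We have $\sup_{\Theta_\kappa}\sum_i\cE(\theta|X_i)\ge\sum_i\log p_0(X_i)$. For a P\'olya law this holds because the posterior lies in the mean field family, and otherwise it follows from \eqref{eq:hard}. No ELBO exceeds the saturated log-likelihood. So, with $\hat P_n$ the empirical law, for all $K>\kappa$,
\[
\pBIC(K)-\pBIC(\kappa)\ge(J+1)\log n-2n\KL(\hat P_n\|P_0).
\]
The last term is $O(\log\log n)$ almost surely, by $\KL\le\chi^2$ and the law of the iterated logarithm.

For $K<\kappa$, the map $P\mapsto\sup_{\Theta_K}\E_P\cE(\theta|X)$ is finite and convex on the relatively open set of laws with the same support as $P_0$. It is therefore continuous at $P_0$. Hence $\liminf n^{-1}\{\pBIC(K)-\pBIC(\kappa)\}\ge2\Delta_K>0$ almost surely.

\medskip\noindent{\bf Part 3: the generic value.}
Fix two items and the values $y$ of the others. The determinant $p_0(00y)p_0(11y)-p_0(01y)p_0(10y)$ is a polynomial in $\Pi^0$. By the strict Cauchy--Schwarz inequality it is positive when $\pi^0_{j1}=2/3$ and $\pi^0_{jk}=1/3$ for all $j$ and all $k\ge2$. So for almost every $\Pi^0$, the law $P_0$ has full support and none of these determinants vanishes.

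The support of a product measure is a subcube, and its determinant vanishes on every two-dimensional face. Each component of a disjoint decomposition of $P_0$ therefore has at most two support points, so there are at least $2^{J-1}$ components. Finally, in a P\'olya law any two item means are equal or sum to one, which excludes only a null set.
\end{proof}

\subsection{Two lemmas}

For a set $S$ of groups with $m_k>0$, define the matrix
\[
W_S=\Big(\frac{\sum_j\delta_{jk}\delta_{jl}}{\sqrt{m_km_l}}\Big)_{k,l\in S}.
\]
It is a Gram matrix, and its eigenvalues are at most one because $(\sum_k\delta_{jk}y_k)^2\le\sum_k\delta_{jk}y_k^2$.

\begin{lem}\label{lem:gap}
For all $L\ge1$, $a<\infty$ and $\epsilon>0$ there is $m_0$ with the following property. For any $J,K,\theta,x$ with $p_\theta(x)>0$ and $|\alpha|\le a$, and any $S$ with $|S|=L$ and $\min_{k\in S}m_k\ge m_0$,
\[
e^{-2G_\theta(x)}\le\det W_S+\epsilon .
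\]
\end{lem}

\begin{proof}
By \eqref{eq:fix}, $\cE=\log\{B(\phi)/B(\alpha)\}+\sum_j\log z_j-\sum_km_k\log u_k$, and $\sum_k\lambda_kf_{jk}=z_j\sum_k\delta_{jk}\lambda_k/u_k$. Writing $p_\theta(x)$ as an integral against $\Dir(\phi)$ gives
\[
e^{G}=\E_{\lambda\sim\Dir(\phi)}\prod_j\Big(\sum_k\delta_{jk}\frac{\lambda_k}{u_k}\Big)\prod_k\Big(\frac{\lambda_k}{u_k}\Big)^{-m_k}.
\]
The integrand is homogeneous of degree zero, so we may replace the $\lambda_k$ by independent Gamma$(\phi_k)$ variables $\xi_k$. The variables $y_k=\log\xi_k-\psi(\phi_k)$ are centered, and
\[
e^G=\E e^{F(y)},\qquad F(y)=\sum_j\Big[\log\sum_k\delta_{jk}e^{y_k}-\sum_k\delta_{jk}y_k\Big].
\]
Since $e^F$ is convex, setting $y_k=0$ for $k\notin S$ can only decrease the expectation.

Suppose the lemma fails along a sequence with $\min_Sm_k\to\infty$. We may assume $W_S\to W$. The vector $Z=(\sqrt{m_k}\,y_k)_{k\in S}$ converges in law to a standard normal vector. Uniformly for bounded $Z$, Taylor's theorem gives
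\[
F=\tfrac12|Z|^2-\tfrac12Z^TW_SZ+O\Big(\sum_{k\in S}m_k|y_k|^3\Big)=\tfrac12|Z|^2-\tfrac12Z^TWZ+o(1).
\]
Fatou's lemma yields $\liminf e^G\ge(\det W)^{-1/2}\in[1,\infty]$, a contradiction.
\end{proof}

\begin{lem}\label{lem:grid}
Let $J,K\le n$ and $\nu=\lceil\sqrt J\log J\rceil$. There is a set $\Theta_K'\subset\Theta_K$ of size at most $\nu^{JK}n^{9K}$ such that, for every sample and every $\theta\in\Theta_K$, some $\theta'\in\Theta'_K$ satisfies
\[
\sum_i\cE(\theta'|X_i)\ge\sum_i\cE(\theta|X_i)-n\epsilon_J ,
\]
and either $\|\alpha'-\alpha\|_1\le2/J$ or $|\alpha'|\ge J^4$. Here $\epsilon_J\to0$ depends only on $J$.
\end{lem}

\begin{proof}
Keep each individual's $\delta$ fixed in \eqref{eq:elbo}. The terms involving $\Pi$ are $\sum_{j,k}\{a_{jk}\log\pi_{jk}+b_{jk}\log(1-\pi_{jk})\}$, with $\sum(a_{jk}+b_{jk})=nJ$. Consider the grid $\sin^2\{\pi(2i-1)/(4\nu)\}$, $1\le i\le\nu$. For each $p\in[0,1]$, the grid point $p'$ nearest in angle has Bernoulli divergence $\KL(p\|p')\le(p-p')^2/\{p'(1-p')\}\le\pi^2/\nu^2$. Taking $p=a_{jk}/(a_{jk}+b_{jk})$, we lose at most $n\pi^2/\log^2J$.

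The term involving $\alpha$ is, for each individual,
\[
\sum_k\{\log\Gamma(\alpha_k+m_k)-\log\Gamma(\alpha_k)\}-\sum_{i=0}^{J-1}\log(|\alpha|+i).
\]
The first sum is nondecreasing in each $\alpha_k$. So raising coordinates while $|\alpha|$ grows by a factor of at most $1+J^{-2}$ costs at most $1/J$. The derivative with respect to the logarithm of a common scale factor is
\[
\Lambda=\sum_k\alpha_k\{\psi(\alpha_k+m_k)-\psi(\alpha_k)\}-\sum_{i=0}^{J-1}\frac{|\alpha|}{|\alpha|+i}.
\]
Since $y^{-2}\le\psi'(y)\le y^{-1}+y^{-2}$, the first sum lies between $J/(J+|\alpha|)$ and $J+J/\min_k\alpha_k$. Therefore
\[
-|\alpha|(2+\log J)\le\Lambda\le J/\min_k\alpha_k+J^2/|\alpha| .
\]
If $|\alpha|<1/J$, scale up to $|\alpha|=1/J$, at cost at most $(2+\log J)/J$. If $|\alpha|>KJ^4$, add $|\alpha|/(KJ^2)$ to each coordinate and then scale down to $|\alpha|=KJ^4$. During this scaling $\Lambda\le3KJ^3/|\alpha|$, so the two moves cost at most $4/J$. Finally, round each coordinate up to a multiple of $1/(KJ^3)$, at cost at most $1/J$. This leaves at most $K^2J^7\le n^9$ values per coordinate.
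\end{proof}

\subsection{Fits with bounded loss}

In this subsection $X$ is the response of one individual, with true membership $\lambda^0$. Let $t\in\R^r$ consist of the first $r$ coordinates of $\lambda^0$. Put $\mu^0(v)=\pi^0_{K_0}+Dv$ and $\mu^0=\mu^0(t)$. The least squares map
\[
\tilde t(x)=(D^TD)^{-1}D^T(x-\pi^0_{K_0})
\]
is affine and satisfies $\tilde t(\mu^0)=t$. By (A2) its coefficients are $O(1/J)$. It is thus bounded on $[0,1]^J$, and if $X$ has independent coordinates with mean $\mu$, then
\begin{equation}\label{eq:ls}
\E|\tilde t(X)-\tilde t(\mu)|^2\le C/J .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:structure}(i)]
{\bf Part 1: likelihood expansions.}
Fix a convex polytope $\mathcal T$ whose interior contains the closed simplex of values of $t$, such that $\mu^0(v)\in[\tau/2,1-\tau/2]^J$ on a fixed neighborhood of $\mathcal T$. Let $\ell(v)$ be the log-likelihood of independent Bernoulli$(\mu^0_j(v))$ items, $JI(v)$ its Fisher information, and $\hat t$ its maximizer over $\mathcal T$.

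Uniformly in $J$, the matrix $I(v)$ is Lipschitz with eigenvalues bounded away from $0$ and $\infty$. The first three derivatives of $\ell$ are $O(J)$, and $-\nabla^2\ell\succeq D^TD$. Hence $|\hat t-t|\le|\nabla\ell(t)|/(\tau J)$. Given $t$, the score is a sum of bounded independent centered vectors with covariance $JI(t)$. So $\sqrt J|\hat t-t|$ has bounded moments of every order, and $\hat t$ is interior except with exponentially small probability. Also $-\nabla^2\ell(t)/J-I(t)\to0$ in $L^2$. Taylor's theorem now gives
\begin{equation}\label{eq:wilks}
J\,\E(\hat t-t)^TI(\hat t)(\hat t-t)\to r,\qquad \E\{\ell(\hat t)-\ell(t)\}\to r/2,
\end{equation}
and, uniformly over random $v$ with $|v-\hat t|\le C/\sqrt J$,
\begin{equation}\label{eq:quad}
\E\{\ell(\hat t)-\ell(v)\}=\tfrac J2\E(v-\hat t)^TI(\hat t)(v-\hat t)+o(1).
\end{equation}
Let $h$ be the differential entropy of $t$, which is finite. The conditional entropy of $t$ given $X$ is at most its cross-entropy against $N(\hat t,\{JI(\hat t)\}^{-1})$. This yields the familiar lower bound on the mutual information \citep[cf.][]{cb}:
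\begin{equation}\label{eq:mi}
\E\{\ell(t)-\log p_0(X)\}\ge h+\frac r2\log\frac J{2\pi e}+\frac12\E\log\det I(t)-o(1).
\end{equation}

\medskip\noindent{\bf Part 2: the true parameter.}
Evaluate the ELBO at the mean field law $q$ with $\delta_{jk}\propto\lambda^0_kf_{jk}$ and $\phi_k=1+J\lambda^0_k$. Its value is
\[
\ell(t)+\sum_km_k(\E_q\log\lambda_k-\log\lambda_k^0)-\KL(\Dir(\phi)\|\Dir(\alpha^0)).
\]
From $\psi(y)<\log y<\psi(1+y)$ we get $\E_q\log\lambda_k\ge\log\lambda^0_k-K_0/J$. By $\Gamma(1+y)\ge\sqrt{2\pi y}(y/e)^y$, the density of $\Dir(\phi)$ is at most $CJ^{r/2}\prod_k(\lambda_k^0)^{-1/2}$. Hence
\[
Y_{\theta_0}\le\log p_0(X)-\ell(t)+\frac r2\log J+C\Big(1+\sum_k|\log\lambda^0_k|\Big),
\]
and \eqref{eq:mi} gives $\E_0Y_{\theta_0}=O(1)$. Since $Y_{\theta_0}\ge0$ and $\log p_0(X)\le\ell(\hat t)$, the second moment is $O(\log^2J)$.

\medskip\noindent{\bf Part 3: the quantizer.}
Choose a continuous $\zeta>0$ on $\R^r$ with $\int\zeta\le1$ and $-\E\log\zeta(t)\le h+\epsilon$. To obtain it, approximate the density of $t$ from below and mix in a little of a Gaussian density. Cut $\mathcal T$ into finitely many polytopes $U_i$, not depending on $J$, such that $(1-\epsilon)I_i\preceq I(v)\preceq(1+\epsilon)I_i$ on $U_i$. Here $I_i$ is the value of $I$ at a point of $U_i$.

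For each $i$, tile $\R^r$ by lattice translates of $\sqrt{12/J}\,I_i^{-1/2}[-\frac12,\frac12)^r$, with a uniform random shift. Create one group for each $i$ and each tile of the $i$-th tiling that meets $U_i$. There are $O(J^{r/2})$ groups. A tile with center $v$ receives the profile $\mu^0(v)$ and a weight proportional to $\zeta(v)$ times its volume. The normalizing constant is a Riemann sum, and is at most $1+o(1)$.

If $\hat t\in U_i$, assign $X$ to the tile of the $i$-th tiling that contains $\hat t$. Call its center $v(X)$ and its weight $w(X)$. By \eqref{eq:hard}, if $|\alpha|$ is small enough, then
\[
Y\le\log p_0(X)-\ell(v(X))-\log w(X)+\epsilon .
\]
Given $X$, the random shift makes $\sqrt J I_i^{1/2}(v(X)-\hat t)$ uniform on $[-\sqrt3,\sqrt3]^r$, with mean square $r$. So \eqref{eq:wilks} and \eqref{eq:quad} give $\E\{\ell(t)-\ell(v(X))\}\le\epsilon r/2+o(1)$. Moreover,
\[
-\E\log w(X)\le h+\frac r2\log\frac J{12}+\frac12\E\log\det I(t)+O(\epsilon)+o(1).
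\]
Subtracting \eqref{eq:mi} gives $\E Y\le\frac r2\log(2\pi e/12)+O(\epsilon)+o(1)$. Some choice of shifts does at least as well as this average. Finally, $Y\le C\sqrt J$ because $\log p_0(X)\le\ell(\hat t)$, and the negative part of $Y$ has an exponential tail by \eqref{eq:Y}. Hence $\E_0Y^2=O(J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}(ii)]
We build a measure under which typical events of the true model, the fitted model and the variational law all hold. Lemma~\ref{lem:gap} then rules out every configuration except (S) and (H).

\medskip\noindent{\bf Part 1: a change of measure.}
Fix $M>\bar R$ and let $A=\{Y\le M\}$. By H\"older's inequality and \eqref{eq:Y},
\begin{equation}\label{eq:holder}
\E_0[e^{-sY}1_E]\le P_0(E)^{1-s}\quad\text{for every event }E.
\end{equation}
Thus $P_0(A)\ge c_0:=(e^{-s\bar R}-e^{-sM})^{1/(1-s)}$. Under $Q$, draw $(\lambda^0,X)$ from the true model conditioned on $A$, and then draw $(\lambda,g)\sim q_X$. Let $P$ be the law of $(X,\lambda,g)$ under $\theta_J$. On these three variables,
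\[
\E_QG\le\KL(Q\|P)=\E_0[Y|A]-\log P_0(A)\le H:=M-\log c_0 .
\]
For events $E$ about $(\lambda^0,X)$ and $E'$ about $(X,\lambda,g)$, it follows that
\begin{equation}\label{eq:transfer}
Q(E)\le\frac{P_0(E)}{c_0},\qquad Q(E')\le\frac{H+\log2}{\log\{1/P(E')\}} .
\end{equation}
So convergence and boundedness in probability pass from either model to $Q$. Below, $o_Q$ refers to $Q$-probability, and $\mu=\Pi\lambda$.

\medskip\noindent{\bf Part 2: $|\alpha|$ is bounded.}
Under $P$, $\tilde t(\mu)=\sum_k\lambda_k\tilde t(\pi_k)$ has variance $O(1/(1+|\alpha|))$. If $|\alpha|\to\infty$ along a subsequence, then \eqref{eq:ls} and \eqref{eq:transfer} put $t$ within $o_Q(1)$ of a deterministic sequence. This is impossible, because the $Q$-law of $t$ is at most $1/c_0$ times a fixed absolutely continuous law.

We record two consequences. First, size-biasing gives, for $0<\eta<1$,
\begin{equation}\label{eq:small}
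\E_P\sum_k\lambda_k1\{\lambda_k\le\eta\}=\sum_k\frac{\alpha_k}{|\alpha|}\Pr\{{\sf Beta}(\alpha_k+1,|\alpha|-\alpha_k)\le\eta\}\le1-(1-\eta)^{|\alpha|}\le C\eta .
\end{equation}
Second, $\E_Q[\|\lambda-\phi/|\phi|\|_2^2\,|X]\le1/J$ and $\phi_k-1<u_k<\phi_k$. So with $Q$-probability tending to one,
\begin{equation}\label{eq:sup}
\max_k\big(|\lambda_k-m_k/J|+|\lambda_k-u_k/J|\big)\le J^{-1/3}.
\end{equation}
Then $\sum_k(\lambda_k-u_k/J)_+\le\sum_k\lambda_k1\{\lambda_k\le J^{-1/6}\}+J^{-1/6}=o_Q(1)$ by \eqref{eq:small}. Since $\sum_ku_k/J\le1+o(1)$, we get $\|\lambda-u/J\|_1=o_Q(1)$. With $f_j=\sum_k\lambda_kf_{jk}$, this implies
\begin{equation}\label{eq:z}
\max_j|z_j/J-f_j|=o_Q(1).
\end{equation}

\medskip\noindent{\bf Part 3: finitely many groups carry $|\alpha|$.}
Set $\alpha_k=0$ for $k>K_J$. Pass to a subsequence along which $|\alpha|$ and every $\alpha_k$ converge. Suppose $\lim\sum_{k\ge L}\alpha_k>0$, and split the groups into their $L$ residue classes modulo $L$. The $\alpha_k$ are decreasing, so each class has $\alpha$-mass at least $L^{-1}\sum_{k\ge L}\alpha_k$. Its $\lambda$-mass is therefore bounded away from zero in $P$-probability, and by \eqref{eq:small} so is its largest coordinate. Let $S$ index the $L$ largest $m_k$. By \eqref{eq:sup}, $\min_Sm_k/J$ is bounded away from zero in $Q$-probability.

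On the event $\min_Sm_k\ge\eta J$, equation \eqref{eq:fix} gives
\[
\sum_{k\in S}\frac{\delta_{jk}^2}{m_k}\le\max_{k\in S}\frac{\delta_{jk}}{m_k}\le\frac{1+o(1)}{\max(\eta J,z_j)} .
\]
On this event, \eqref{eq:z} yields $\tr W_S\le J^{-1}\sum_j1/\max(\eta,f_j)+o_Q(1)$. Under $P$ and given $\lambda$, the summands are independent and bounded. Each has mean at most $2$, because $f_j$ is the probability of the observed value of a binary variable. Since $\eta$ is arbitrary, $\tr W_S\le2+o_Q(1)$, and so $\det W_S\le(2/L)^L+o_Q(1)$. Lemma~\ref{lem:gap} and $\E_QG\le H$ now give $\frac L2\log\frac L2\le H$.

Thus $L$ is bounded, and there is a finite $K_1\ge0$ with
\[
\alpha_k\to a_k>0\quad(k\le K_1),\qquad\sum_{k>K_1}\alpha_k\to0 .
\]
If $K_1=0$ and $K_J>J^{r/2}$ infinitely often, then (H) holds. So when $K_1=0$ we may assume $K_J\le J^{r/2}$.

\medskip\noindent{\bf Part 4: the fitted mean tracks the true mean.}
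Let $\mathcal V$ consist of the true profiles together with $\pi_1,\dots,\pi_{K_1}$ if $K_1\ge1$, or together with all fitted profiles if $K_1=0$. The omitted groups have total membership $o_Q(1)$, and $\log|\mathcal V|=o(J)$. By Hoeffding's inequality, $\max_{b\in\mathcal V}|\langle X-\mu,b\rangle|/J\to0$ in $P$-probability. The same holds with $\mu^0$ under the true model. Both statements hold under $Q$, so $\max_{b\in\mathcal V}|\langle\mu-\mu^0,b\rangle|=o_Q(J)$. Averaging over $b$ with weights $\lambda$ and $\lambda^0$ and subtracting, we obtain
\begin{equation}\label{eq:match}
\|\mu-\mu^0\|^2=o_Q(J).
\end{equation}

\medskip\noindent{\bf Part 5: if $K_1\ge1$, then $K_1=K_0$.}
Pass to a subsequence along which the Gram matrix of the vectors $\pi_k/\sqrt J$ ($k\le K_1$) and $\pi^0_l/\sqrt J$ converges. Realize the limit by Euclidean vectors $b_k$ and $b^0_l$. By (A2), the $b_l^0$ are affinely independent.

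Let $(\bar\lambda,\bar\lambda^0)$ be a weak limit point of $((\lambda_k)_{k\le K_1},\lambda^0)$ under $Q$. By \eqref{eq:match}, $\sum_k\bar\lambda_kb_k=\sum_l\bar\lambda_l^0b_l^0$ almost surely. Both marginals are absolutely continuous on their simplices. For $\bar\lambda^0$ this follows from \eqref{eq:transfer}. For $\bar\lambda$, lower semicontinuity bounds its divergence from $\Dir(a_1,\dots,a_{K_1})$ by $H$. Taking the smallest affine space that carries each side, we find
\begin{equation}\label{eq:aff}
\operatorname{aff}(b_1,\dots,b_{K_1})=\operatorname{aff}(b^0_1,\dots,b^0_{K_0}).
\end{equation}
In particular $K_1\ge K_0$.

Let $f_j^0\ge\tau$ be the true probability, given $\lambda^0$, of the observed answer to item $j$. Then $|f_j-f_j^0|=|\mu_j-\mu^0_j|$, and
\[
\delta_{jk}f_j^0-\lambda_kf_{jk}=\delta_{jk}(f_j^0-z_j/J)+(u_k/J-\lambda_k)f_{jk}.
\]
By \eqref{eq:sup}--\eqref{eq:match}, the average over $j$ of the absolute value of this expression is $o_Q(1)$. Take $S=\{1,\dots,K_1\}$. The $\lambda_k$ with $k\in S$ are bounded away from zero in probability, so
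\begin{equation}\label{eq:W}
(W_S)_{kl}=\frac{\sqrt{\lambda_k\lambda_l}}J\sum_j\frac{f_{jk}f_{jl}}{(f_j^0)^2}+o_Q(1).
\end{equation}
If $K_1>K_0$, then \eqref{eq:aff} gives $\beta\ne0$ with $\sum\beta_k=0$ and $\sum\beta_kb_k=0$. Hence $\sum_j(\sum_k\beta_kf_{jk})^2=\|\sum_k\beta_k\pi_k\|^2=o(J)$. Testing \eqref{eq:W} on the vector $(\beta_k/\sqrt{\lambda_k})$ shows that $\det W_S=o_Q(1)$. By Lemma~\ref{lem:gap}, this contradicts $\E_QG\le H$.

\medskip\noindent{\bf Part 6: the loss of a soft fit.}
Let $K_1=K_0$. Let $d_j$ be the range of $\pi_{j1},\dots,\pi_{jK_0}$, and put $\rho_J=J^{-1}\sum_jd_j\le1$. A random variable in $[a,b]\subset[0,1]$ with mean $p$ has variance at most $(b-p)(p-a)\le(b-a)p(1-p)$. Apply this to $\pi_{jk}$, with $k\in S$ drawn in proportion to $\lambda_k$. Then \eqref{eq:W} and \eqref{eq:match} give
\[
\tr W_S\le1+\frac1J\sum_jd_j\frac{\mu_j^0(1-\mu_j^0)}{(f_j^0)^2}+o_Q(1)=1+\rho_J+o_Q(1).
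\]
The last step holds because, under the true model and given $\lambda^0$, the fractions are bounded and independent with mean one.

Testing $W_S$ on $(\sqrt{m_k})_{k\in S}$ shows that its largest eigenvalue is at least $\sum_Sm_k/J=1-o_Q(1)$. That eigenvalue is at most one, and the other $r$ sum to at most $\rho_J+o_Q(1)$. Therefore $\det W_S\le(\rho_J/r)^r+o_Q(1)$.

If $K_0=2$ and (A3) holds, \eqref{eq:aff} gives $\|\pi_1-\pi_2-\beta D\|^2=o(J)$ for some scalar $\beta$. Since $|\pi_{j1}-\pi_{j2}|\le1$ and a positive fraction of items have $|D_j|\ge d_*$, we have $|\beta|\le1/d_*$. So $\limsup\rho_J\le\rho$ in every case.

Put $G_*=\frac r2\log(r/\rho)$. Lemma~\ref{lem:gap} gives $P_0(Y\le M,\ G<G_*-\epsilon)\to0$ for each $\epsilon>0$. The subsequence was chosen without reference to $M$, so this holds for every $M>\bar R$. Since $e^{-Y}=e^{-G}p_\theta/p_0$ and $\E_0(p_\theta/p_0)^s\le1$, inequality \eqref{eq:holder} yields
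\[
\E_0e^{-sY}\le e^{-sM}+e^{-s(G_*-\epsilon)}+o(1).
\]
Letting $M\to\infty$ and $\epsilon\to0$ proves (S).

\medskip\noindent{\bf Part 7: if $K_1=0$, many groups are needed.}
Take $M=\bar R+1$. Now $\E_P\sum_k\lambda_k^2\ge1/(1+|\alpha|)\to1$. Let $k=k(X)$ index the largest coordinate of $m$. By \eqref{eq:sup}, $\lambda_k=1-o_Q(1)$. We claim that
\begin{equation}\label{eq:pure}
Q(1-\lambda_k>J^{-2/3})\to0 .
\end{equation}
This is trivial if $K_J=1$. Otherwise let $l=l(X)$ index the second largest coordinate of $m$, and let $E=\{m_l\ge J^{1/8}\}$.

For each group $k'$ put $\mathcal B_{k'}=\{j:\pi_{jk'}\notin[\tau/2,1-\tau/2]\}$. By \eqref{eq:match} and (A1), $|\mathcal B_k|=o_Q(J)$. For $j\notin\mathcal B_k$ we have $\delta_{jl}\le2u_l/(\tau u_k)=o_Q(1)$. So on $E$,
\begin{equation}\label{eq:Wl}
W_{\{l\}}\le o_Q(1)+\frac1{m_l}\sum_{j\in\mathcal B_k}\delta_{jl}=o_Q(1)+\frac{N_l(\mathcal B_k)}{N_l},\qquad N_l=m_l(1+o_Q(1)).
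\end{equation}
Here $N_l(\mathcal B)=\#\{j\in\mathcal B:g_j=l\}$ and $N_l=\#\{j:g_j=l\}$, and the equalities follow from Chebyshev's inequality given $X$.

Under $P$ the labels are exchangeable. By Hoeffding's inequality for sampling without replacement, the $P$-probability that some pair $(k',l')$ satisfies
\[
N_{l'}\ge\tfrac12J^{1/8}\quad\text{and}\quad N_{l'}(\mathcal B_{k'})/N_{l'}>|\mathcal B_{k'}|/J+J^{-1/32}
\]
is at most $J^r\exp(-J^{1/16})$. By \eqref{eq:transfer} and \eqref{eq:Wl}, $W_{\{l\}}=o_Q(1)$ on $E$. Lemma~\ref{lem:gap} and $\E_QG\le H$ then force $Q(E)\to0$.

Off $E$, every $k'\ne k$ has $\E_Q[\lambda_{k'}^p|X]\le\{(2J^{1/8}+p)/J\}^p$ for integers $p\ge1$. Take $p=4r+8$. Markov's inequality and a union bound show that all these $\lambda_{k'}$ are at most $J^{-3/4}$, with $Q$-probability tending to one. Now \eqref{eq:small} and \eqref{eq:transfer} give \eqref{eq:pure}.

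By \eqref{eq:pure}, $\tilde t(\mu)-\tilde t(\pi_k)=o_Q(J^{-1/2})$. By \eqref{eq:ls} and \eqref{eq:transfer}, there is $C'$, not depending on the sequence $\theta_J$, such that each of $|\tilde t(X)-\tilde t(\mu)|$ and $|\tilde t(X)-t|$ exceeds $C'/\sqrt J$ with $Q$-probability at most $1/4$. So for large $J$, the $K_J$ balls of radius $3C'/\sqrt J$ around the points $\tilde t(\pi_{k'})$ cover $t$ with $Q$-probability at least $1/3$, and hence with true probability at least $c_0/3$. The law of $t$ is fixed and absolutely continuous, so the total volume of these balls is bounded below. This gives $K_J\ge cJ^{r/2}$.
\end{proof}

\subsection{Increasing dimension}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf Part 1: an oracle inequality.}
Put $\pen(K)=K(J+1)(\log n)/(2n)$ and $\bar Y(\theta)=n^{-1}\sum_iY_\theta(X_i)$. Then $\hat K$ minimizes $\inf_{\Theta_K}\bar Y+\pen(K)$. Since $\cE\le0$, comparison with one group and $\pi_{j1}=1/2$ shows that $\hat K\le n$ for large $J$.

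For fixed $\theta$, $0<s<1$ and $y>0$, Markov's inequality applied to $e^{-sn\bar Y(\theta)}$ gives
\begin{equation}\label{eq:markov}
\Pr\{R_s(\theta)>\bar Y(\theta)+y/(sn)\}\le e^{-y}.
\end{equation}
Let $s_0=1/(1+\gamma/2)$ and fix $s\in(s_0,1)$. For $\theta\in\Theta_K'$ take $y=JK\log\nu+10K\log n$. By (A0), $y\le s_0n\,\pen(K)$ for large $J$. A union bound shows that, with probability at least $1-\sum_{K\ge1}n^{-K}$,
\begin{equation}\label{eq:unif}
R_s(\theta)+(1-s_0/s)\pen(K)\le\bar Y(\theta)+\pen(K)\quad\text{for all }K\le n,\ \theta\in\Theta_K' .
\end{equation}
Let $\theta'$ be the point that Lemma~\ref{lem:grid} assigns to $\hat\theta$. Let $\theta^\circ$, with $K^\circ$ groups, be either parameter in Theorem~\ref{thm:structure}(i). Since $J/n\to0$, Chebyshev's inequality gives $\bar Y(\theta^\circ)=\E_0Y_{\theta^\circ}+o_P(1)$. Therefore
\begin{equation}\label{eq:oracle}
R_s(\theta')+(1-s_0/s)\pen(\hat K)\le\E_0Y_{\theta^\circ}+\pen(K^\circ)+o_P(1).
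\end{equation}

\medskip\noindent{\bf Part 2: below the threshold.}
Take $\theta^\circ=\theta_0$. There are constants $\bar R$ and $C_1$ such that, with probability tending to one, $R_s(\theta')\le\bar R$ and $\hat K\le C_1n/(J\log n)$. This proves the upper bound on $\hat K$.

If $n\le cn_*$, the bound is at most $cC_1J^{r/2}$. Choose $c$ so that $cC_1$ is smaller than the constant in (H). Then every deterministic sequence satisfying these two bounds has a subsequence of type (S). Arguing by contradiction, we find that, uniformly over such parameters and for large $J$, $\alpha_1$ is bounded, $\alpha_{K_0}$ is bounded away from zero, and $\sum_{k>K_0}\alpha_k=o(1)$. This applies to $\theta'$. In particular $|\alpha'|<J^4$, so $\|\hat\alpha-\alpha'\|_1\le2/J$, and (a) follows.

\medskip\noindent{\bf Part 3: above the threshold.}
By (A3), we can choose $\epsilon>0$ with
\[
\bar R:=\frac r2\log\frac{\pi e}6+4\epsilon<\frac r2\log\frac r\rho .
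\]
Take $\theta^\circ=\theta_J^*$. If $n\ge Cn_*$ with $C$ large, then $\pen(K^\circ)\le\epsilon$, because $K^\circ=O(J^{r/2})$ and $(\log n)/n$ is decreasing. By \eqref{eq:oracle}, $R_s(\theta')\le\bar R$ with probability tending to one. No sequence with this bound has a subsequence of type (S). Hence, uniformly over $\{\theta:R_s(\theta)\le\bar R\}$ and for large $J$, we have $|\alpha|=o(1)$ and at least $cJ^{r/2}$ groups. Again $\|\hat\alpha-\alpha'\|_1\le2/J$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
The estimator $\tilde K$ minimizes $V(K)=\inf_{\Theta_K}\bar Y+\pen(K)+\frac K2\log J$, and again $\tilde K\le n$. Theorem~\ref{thm:structure}(i) gives $V(K_0)\le\frac{K_0}2\log J+O_P(1)$. By Lemma~\ref{lem:grid}, \eqref{eq:unif} and $R_s\ge0$, with probability tending to one $V(K)\ge\frac K2\log J-\epsilon_J$ for all $K\le n$. This excludes $K>K_0$.

Let $K<K_0$ and $\theta\in\Theta_K$. The points $\tilde t(\pi_k)$ lie in an affine hyperplane $\mathcal H\subset\R^r$. Choose $\eta>0$ so that $t$ lies within $2\eta$ of any given hyperplane with probability at most $1/4$. The event $E=\{\operatorname{dist}(\tilde t(X),\mathcal H)>\eta\}$ has $P_0(E)\ge2/3$ for large $J$. By Hoeffding's inequality, $P_\theta(E)\le2re^{-2cJ}$, with $c>0$ not depending on $\theta$.

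Since $P_0(E,\,Y_\theta\le cJ)\le e^{cJ}P_\theta(E)$, we get $P_0(Y_\theta>cJ)\ge1/2$. Using $e^{-Y/J}\le1+e^{-Y}/J$ on the complement,
\[
\E_0e^{-Y_\theta/J}\le1-\tfrac12(1-e^{-c})+1/J .
\]
Thus $R_{1/J}(\theta)\ge c'J$ uniformly in $\theta$, for some $c'>0$. Apply \eqref{eq:markov} on $\Theta'_K$ with $s=1/J$ and the same $y=O(J\log n)$ as before. With probability tending to one,
\[
\inf_{\Theta_K}\bar Y\ge c'J-O(J^2(\log n)/n)-\epsilon_J\ge c'J/2 ,
\]
by (A0). This exceeds $V(K_0)$, which excludes $K<K_0$.
\end{proof}

\end{document}
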